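\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{A Short Proof of Benign Overfitting in Two-layer\\ Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
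Cao, Chen, Belkin and Gu showed that a two-layer convolutional neural network (CNN) with $\mathrm{ReLU}^q$ activation, $q>2$, trained by gradient descent on $n$ examples, overfits benignly when $n\cdot\SNR^q$ is large and harmfully when it is small. Here $\SNR$ is the signal-to-noise ratio. We give a short, self-contained proof of both statements. It rests on one observation: a neuron that grows superlinearly would blow up if the loss derivatives driving it had too large a sum. The signal and the noise therefore each impose a budget on this sum, and the ratio of the two budgets is $n\cdot\SNR^q$. The same inequality decides which of the two is learned and proves that the training loss converges, so no separate optimization argument is needed. The proof also lowers the width dependence of the iteration bounds from cubic to linear.
\end{abstract}

\section{Introduction}
A neural network with more parameters than training examples can fit its training set almost exactly and still predict well \citep{zhang2017}. This behavior is known as \textit{benign overfitting} \citep{bartlett2020}. \citet{cao2022} determined when it occurs for a two-layer CNN whose inputs consist of a signal patch and a noise patch. They proved that gradient descent learns the signal and reaches a small test loss if $n\cdot\SNR^q=\tilde\Omega(1)$, and that it memorizes the noise and has a test loss of constant order if $n^{-1}\cdot\SNR^{-q}=\tilde\Omega(1)$.

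Their proof has several layers. An induction first bounds every coefficient of every filter over a polynomial time horizon. A first stage then follows the coefficients while the loss derivatives are of constant order. A second stage constructs a reference network $\Wb^*$, and combines homogeneity, convexity of the loss and a gradient norm bound to obtain convergence. A further induction shows that the outcome of the first stage survives the second. Both stages are carried out once for each regime.

In this work we replace this scheme by a single estimate. The equation $\dot u=h(t)u^{q-1}$, with $h\ge0$, $u(0)>0$ and $q>2$, has a finite solution only while $\int h<u(0)^{2-q}/(q-2)$. The pre-activations of the CNN obey discrete versions of this equation, with $h$ proportional to the size of a loss derivative. This bounds the \textit{sum over time} of the loss derivatives, although nothing is known about their individual values. Our contributions are as follows.
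\begin{itemize}[leftmargin=*]
\item We prove both main theorems of \citet{cao2022}, with all of their conclusions, under assumptions implied by theirs. The only outside results used are Hoeffding's inequality and the standard Gaussian and chi-squared tail bounds.
\item One inequality, Proposition~\ref{prop:budget}, yields both the threshold and the convergence rate. The proof has no reference network, no descent inequality and no gradient norm bound.
\item The shorter argument gives somewhat more. The factor $m^3$ in the iteration bounds becomes $m$, where $m$ is the width. In the benign regime, the guarantees hold at every sufficiently late iteration and for arbitrarily small initialization.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $a\vee b=\max\{a,b\}$. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors. The letter $C$ denotes positive constants that depend only on $q$ and may change from line to line. The constant $K$ also depends only on $q$. It is chosen last, so it is as large as we wish compared with every $C$.

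\section{Related Work}
The closest work is \citet{cao2022}. From it we take the model, the signal-noise decomposition and its recursions, the concentration estimates, the treatment of filters of the opposite class, and the use of Gaussian tails for a fresh noise patch. We prove what we need of these. Their convergence argument adapts one of \citet{ji2020}, and the two stages and the reference network persist in recent work such as \citet{shi2025}. \citet{kou2023} and \citet{meng2024} treat the ReLU activation, for which the threshold is different. \citet{xiang2026} study alignment and convergence of gradient flow for ReLU CNNs, but not the test loss.

The scalar inequality that we start from, Lemma~\ref{lem:scalar}, is not new. It is a form of the tensor power method bounds of \citet[Appendix C.3]{allenzhu2020}; see also \citet{jelassi2022}, \citet[Appendix G]{wen2022} and \citet[Appendix E.2]{zhang2025}. Such bounds are usually applied until a neuron reaches a fixed threshold. We apply the inequality with no threshold, over the whole of training, which the exponential tail of the loss makes possible. A continuous-time analogue is the bounded range of the integrated residual in deep diagonal linear networks \citep{woodworth2020}. Comparing the loss derivatives of different examples is an idea of \citet{chatterji2021}, used also by \citet{frei2022} and \citet{kou2023}. We need it only while the noise is negligible, where it is immediate. Finally, deducing logarithmic growth from a recursion $R_{t+1}\le R_t+ce^{-R_t}$ is standard; see for example \citet{meng2024}.

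\section{Problem Setup}
We use the setting of \citet{cao2022} without change. Throughout, $d\ge3$ and $q>2$.

\begin{definition}
Fix a nonzero $\bmu\in\mathbb{R}^d$ and $\sigma_p>0$. To draw $(\xb,y)\sim\cD$, take $y$ uniform on $\{\pm1\}$ and, independently, $\bxi\sim N(\mathbf 0,\sigma_p^2(\mathbf I-\bmu\bmu^\top/\|\bmu\|_2^2))$. The input $\xb$ consists of the two patches $y\bmu$ and $\bxi$, in either order.
\end{definition}

We abbreviate $M=\|\bmu\|_2$ and $\nu=\sigma_p\sqrt d$, and set $\SNR=M/\nu$.

\medskip\noindent\textbf{Two-layer CNNs.}
With $\sigma(z)=z_+^q$, the network is $f=F_{+1}-F_{-1}$, where
\[
F_j(\Wb,\xb)=\frac1m\sum_{r=1}^m\big[\sigma(\la\wb_{j,r},y\bmu\ra)+\sigma(\la\wb_{j,r},\bxi\ra)\big].
\]
Let $\ell(z)=\log(1+e^{-z})$. Given independent examples $(\xb_i,y_i)\sim\cD$, $i\in[n]$, with noise patches $\bxi_i$, the training and test losses are
\[
L_S(\Wb)=\frac1n\sum_{i=1}^n\ell\big(y_if(\Wb,\xb_i)\big),\qquad
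L_\cD(\Wb)=\EE_{(\xb,y)\sim\cD}\,\ell\big(yf(\Wb,\xb)\big).
\]
The entries of $\Wb^{(0)}$ are independent $N(0,\sigma_0^2)$ variables. Writing $g_i^{(t)}=1/(1+e^{y_if(\Wb^{(t)},\xb_i)})$ for the size of the $i$-th loss derivative, gradient descent on $L_S$ with step size $\eta$ reads
\begin{equation}\label{eq:gd}
\wb_{j,r}^{(t+1)}=\wb_{j,r}^{(t)}+\frac{\eta}{nm}\sum_{i=1}^ng_i^{(t)}\Big[\sigma'(\la\wb_{j,r}^{(t)},y_i\bmu\ra)\,j\bmu+\sigma'(\la\wb_{j,r}^{(t)},\bxi_i\ra)\,jy_i\bxi_i\Big].
\end{equation}

\section{Main Results}
The results are phrased in terms of the signal-noise decomposition of \citet{cao2022}. It exists by \eqref{eq:gd}, and it is unique because $\bmu,\bxi_1,\dots,\bxi_n$ are almost surely linearly independent when $d>n$.

\begin{definition}\label{def:dec}
The coefficients $\gamma_{j,r}^{(t)}$ and $\rho_{j,r,i}^{(t)}$ are determined by
\[
\wb_{j,r}^{(t)}=\wb_{j,r}^{(0)}+j\gamma_{j,r}^{(t)}\frac{\bmu}{M^2}+\sum_{i=1}^n\rho_{j,r,i}^{(t)}\frac{\bxi_i}{\|\bxi_i\|_2^2}.
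\]
\end{definition}

\begin{condition}\label{cond}
For a sufficiently large constant $K=K(q)$:
\begin{enumerate}[leftmargin=*]
\item $d\ge Km^2n^2\log d$.
\item $m,n\ge K\log d$.
\item $0<\eta\le K^{-1}\min\{M^{-2},\nu^{-2}\}$.
\item $0<\sigma_0\le(Kn)^{-1}\min\{M^{-1},\nu^{-1}\}$.
\end{enumerate}
\end{condition}

Training is governed by two quantities, which we call the signal budget and the noise budget:
\begin{equation}\label{eq:budgets}
B_\mu=\frac{m}{\eta\sigma_0^{q-2}M^q},\qquad B_\xi=\frac{nm}{\eta\sigma_0^{q-2}\nu^q},\qquad\text{so that}\qquad\frac{B_\xi}{B_\mu}=n\cdot\SNR^q.
\end{equation}
The first theorem covers the case in which the signal budget is the smaller one.

\begin{theorem}\label{thm:signal}
Assume Condition~\ref{cond} and $n\cdot\SNR^q\ge K(\log d)^{(q-1)/2}$. With probability at least $1-d^{-1}$, the following hold for every $\epsilon>0$ and every integer $T\ge K\big(B_\mu+m/(\eta\epsilon M^2)\big)$.
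\begin{enumerate}[leftmargin=*]
\item Signal: $\max_r\gamma_{j,r}^{(T)}\ge1/2$ for both $j\in\{\pm1\}$.
\item Noise: $\max_{j,r,i}|\rho_{j,r,i}^{(T)}|\le\sigma_0\nu$.
\item Training loss: $L_S(\Wb^{(T)})\le\epsilon$.
\item Test loss: $L_\cD(\Wb^{(T)})\le\epsilon+\exp(-n^2)$.
\end{enumerate}
\end{theorem}

The second theorem covers the opposite case.

\begin{theorem}\label{thm:noise}
Let $\epsilon>0$, let $T\ge K\big(B_\xi+nm/(\eta\epsilon\nu^2)\big)$ be an integer, and put $\alpha=2\log(e+\eta\nu^2T)$. Assume Condition~\ref{cond}, together with
\begin{equation}\label{eq:extra}
d\ge K\alpha^2m^2n^2\log d,\qquad\sigma_0\nu\ge K\alpha n\sqrt{(\log d)/d},
\end{equation}
and $n^{-1}\cdot\SNR^{-q}\ge K(\log d)^{(q-1)/2}$. With probability at least $1-d^{-1}$, some $t\le T$ satisfies the following.
\begin{enumerate}[leftmargin=*]
\item Noise: $\max_r\rho_{y_i,r,i}^{(t)}\ge1/2$ for every $i\in[n]$.
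\item Signal: $\max_{j,r}\gamma_{j,r}^{(t)}\le\sigma_0M$.
\item Training loss: $L_S(\Wb^{(t)})\le\epsilon$.
\item Test loss: $|L_\cD(\Wb^{(t)})-\log2|\le0.1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with the original statements.}
These results contain Theorems 4.3 and 4.4 of \citet{cao2022}. Their Condition 4.2 consists of our items 2 and 3, with unspecified logarithmic factors, and of
\begin{gather*}
d=\tilde\Omega\big(m^{2\vee[4/(q-2)]}n^{4\vee[(2q-2)/(q-2)]}\big),\\
\tilde\Omega(nd^{-1/2})\le\sigma_0\max\{M,\nu\}\le\tilde O\big(m^{-2/(q-2)}n^{-(1\vee[1/(q-2)])}\big).
\end{gather*}
These imply our items 1 and 4. In the regime of Theorem~\ref{thm:noise} we have $\nu\ge M$, so they also imply \eqref{eq:extra}. The factor $\alpha=O(\log T)$ is among the logarithms hidden there: the explicit bounds on $d$ and $\sigma_0$ in their Appendices C and E contain $4\log T^*$, for a horizon $T^*\ge T$, to the same powers. Their iteration counts are $\tilde\Theta(B_\mu+m^3/(\eta\epsilon M^2))$ and $\tilde\Theta(B_\xi+nm^3/(\eta\epsilon\nu^2))$, which are admissible values of $T$ above. Their test loss bounds are $6\epsilon+\exp(-n^2)$ and $\Theta(1)$.

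\section{Overview of Proof Technique}
This section presents the budget inequality and derives Theorem~\ref{thm:signal} from it. The remaining proofs are in the appendix. From now on we assume Condition~\ref{cond} and work on the event of Lemma~\ref{lem:init}, which collects the concentration estimates and has probability at least $1-d^{-1}$. On that event the analysis of training is deterministic. We set
\[
\lambda=4\sqrt{\log d},\qquad\kappa=2\lambda/\sqrt d .
\]

\noindent\textbf{Main challenges.}
Each $g_i^{(t)}$ depends on every filter and changes by orders of magnitude during training. We avoid following it and bound only its sum over time. A second difficulty is that the noise patches are only approximately orthogonal. We measure this effect by one number for each filter.

\subsection{Recursions for the Signal-Noise Decomposition}
Define
\[
a_{j,r}^{(t)}=\la\wb_{j,r}^{(t)},j\bmu\ra,\quad
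b_{j,r,i}^{(t)}=\la\wb_{j,r}^{(t)},\bxi_i\ra,\quad
G_j^{(t)}=\frac1n\sum_{i:\,y_i=j}g_i^{(t)},\quad
N_{j,r}^{(t)}=\sum_{i=1}^n|\rho_{j,r,i}^{(t)}|.
\]
The coefficients start at zero, and comparing \eqref{eq:gd} with Definition~\ref{def:dec} gives
\begin{align}
\gamma_{j,r}^{(t+1)}-\gamma_{j,r}^{(t)}&=\frac{\eta M^2}{nm}\sum_{i=1}^ng_i^{(t)}\sigma'\big(jy_ia_{j,r}^{(t)}\big),\label{eq:gamma}\\
\rho_{j,r,i}^{(t+1)}-\rho_{j,r,i}^{(t)}&=jy_i\,\frac{\eta\|\bxi_i\|_2^2}{nm}\,g_i^{(t)}\sigma'\big(b_{j,r,i}^{(t)}\big).\label{eq:rho}
\end{align}
Hence $\gamma_{j,r}^{(t)}$, $jy_i\rho_{j,r,i}^{(t)}$ and $N_{j,r}^{(t)}$ are nonnegative and nondecreasing in $t$. Each $\bxi_i$ is orthogonal to $\bmu$, and $|\la\bxi_i,\bxi_k\ra|\le\kappa\|\bxi_k\|_2^2$ for $i\ne k$ by Lemma~\ref{lem:init}. Therefore
\begin{equation}\label{eq:cross}
a_{j,r}^{(t)}=a_{j,r}^{(0)}+\gamma_{j,r}^{(t)},\qquad
\big|b_{j,r,i}^{(t)}-b_{j,r,i}^{(0)}-\rho_{j,r,i}^{(t)}\big|\le\kappa N_{j,r}^{(t)}.
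\end{equation}
We call iteration $t$ \textit{regular} if $\kappa N_{j,r}^{(t)}\le1/8$ for all $j$ and $r$.

\subsection{Decoupling with a Budget on the Loss Derivatives}
The following is the discrete form of finite-time blow-up.

\begin{lemma}\label{lem:scalar}
If $0<u_t\le u_{t+1}\le2u_t$ for $\tau\le t<T$, then
\[
\sum_{t=\tau}^{T-1}\frac{u_{t+1}-u_t}{u_t^{q-1}}\le\frac{2^{q-1}}{q-2}\,u_\tau^{2-q}.
\]
\end{lemma}
\begin{proof}
For $z\in[u_t,u_{t+1}]$ we have $u_t\ge z/2$. So the sum is at most $2^{q-1}\int_{u_\tau}^\infty z^{1-q}\,dz$.
\end{proof}

A large pre-activation on the correct side makes the loss derivative exponentially small. Consequently the doubling condition holds however large a neuron becomes, and we can apply Lemma~\ref{lem:scalar} to \eqref{eq:gamma} and \eqref{eq:rho}.

\begin{proposition}\label{prop:budget}
Suppose that all $t<T$ are regular. Let $0\le\tau<T$ and $x>0$.
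\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $a_{j,r}^{(\tau)}\ge x$ for some $r$, then $\displaystyle\sum_{t=\tau}^{T-1}G_j^{(t)}\le\frac{Cm}{\eta M^2x^{q-2}}$.
\item If $b_{y_i,r,i}^{(0)}+\rho_{y_i,r,i}^{(\tau)}\ge x$ and $\kappa N_{y_i,r}^{(T-1)}\le x/2$ for some $r$, then $\displaystyle\sum_{t=\tau}^{T-1}g_i^{(t)}\le\frac{Cnm}{\eta\nu^2x^{q-2}}$.
\end{enumerate}
\end{proposition}

Each theorem uses this proposition twice. At $\tau=0$, with $x$ at the scale of the initialization, the two bounds are $CB_\mu$ and $CB_\xi$. The smaller budget is too small to move the coefficients of the other kind of patch, and by \eqref{eq:budgets} this gives the threshold. At $\tau=\lfloor T/2\rfloor$, with $x=1/4$, the proposition gives the convergence rate. The next lemma supplies the filter for this second use.

\begin{lemma}\label{lem:half}
Let $T\ge1$ and $\tau=\lfloor T/2\rfloor$, and suppose that all $t<T$ are regular. If $\sum_{t<T}g_i^{(t)}\le T/18$, then $\gamma_{y_i,r}^{(\tau)}\vee\rho_{y_i,r,i}^{(\tau)}\ge1/2$ for some $r$.
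\end{lemma}

We now specialize to signal learning; Appendix~\ref{app:noise} treats noise memorization in the same way. Let
\[
A_j^{(t)}=\frac1m\sum_{r=1}^m\sigma\big(a_{j,r}^{(t)}\big),
\]
which is nonnegative and nondecreasing in $t$. The first use of the budget shows that this quantity determines the margins at all times.

\begin{lemma}\label{lem:frozen}
Under the assumptions of Theorem~\ref{thm:signal}, every $t\ge0$ is regular, and for all $j,r,i$,
\begin{equation}\label{eq:frozen}
|\rho_{j,r,i}^{(t)}|\le\sigma_0\nu,\qquad
\big|y_if(\Wb^{(t)},\xb_i)-A_{y_i}^{(t)}\big|\le\frac18,\qquad
e^{-A_j^{(t)}}\le12\,G_j^{(t)}.
\end{equation}
Moreover, $\sum_{t\ge0}g_i^{(t)}\le CB_\mu$ for every $i$.
\end{lemma}

It also controls the test loss.

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem~\ref{thm:signal}, $L_\cD(\Wb^{(t)})\le2\max_je^{-A_j^{(t)}}+\exp(-n^2)$ for all $t\ge0$.
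\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
Lemma~\ref{lem:frozen} gives item 2, and also $\sum_{t<T}g_i^{(t)}\le CB_\mu\le T/18$ for every $i$. Fix $j$ and apply Lemma~\ref{lem:half} to an example with label $j$. Since $\sigma_0\nu<1/2$, some $r$ has $\gamma_{j,r}^{(\tau)}\ge1/2$ at $\tau=\lfloor T/2\rfloor$. Item 1 follows by monotonicity.

This filter has $a_{j,r}^{(\tau)}\ge1/4$, because $|a_{j,r}^{(0)}|\le1/8$ by \eqref{eq:small}. The monotonicity of $A_j^{(t)}$, \eqref{eq:frozen} and Proposition~\ref{prop:budget}(a) now give
\[
\frac T2\,e^{-A_j^{(T)}}\le\sum_{t=\tau}^{T-1}e^{-A_j^{(t)}}\le12\sum_{t=\tau}^{T-1}G_j^{(t)}\le\frac{Cm}{\eta M^2}.
\]
By the choice of $T$, we get $e^{-A_j^{(T)}}\le\epsilon/2$ for both $j$. Item 3 follows from \eqref{eq:frozen} and $\ell(z)\le e^{-z}$, and item 4 follows from Lemma~\ref{lem:test}.
\end{proof}

\section{Conclusion and Future Work}
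The transition between benign and harmful overfitting in this model comes from comparing two budgets on the same loss derivatives, and those budgets also give the rate of convergence. As in the original result, a polylogarithmic window around $n\cdot\SNR^q=1$ is left open, and the harmful regime is analyzed over a horizon whose logarithm enters the assumptions. It would be interesting to remove these two restrictions. The argument needs $\int^\infty z^{1-q}\,dz<\infty$, so a comparably short treatment of $q\le2$ calls for another idea.

\appendix

\section{Preliminary Lemmas}
All the randomness of the training set and the initialization is handled by the following lemma.

\begin{lemma}\label{lem:init}
Under Condition~\ref{cond}, with probability at least $1-d^{-1}$, the following hold for all $j,r,i$ and all $k\ne i$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At least $n/4$ examples have label $j$.
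\item $\nu^2/2\le\|\bxi_i\|_2^2\le2\nu^2$ and $\|\wb_{j,r}^{(0)}\|_2\le2\sigma_0\sqrt d$.
\item $|\la\bxi_i,\bxi_k\ra|\le\kappa\|\bxi_k\|_2^2$, $\ |a_{j,r}^{(0)}|\le\lambda\sigma_0M$ and $|b_{j,r,i}^{(0)}|\le2\lambda\sigma_0\nu$.
\item Each of the sets $\{r:a_{j,r}^{(0)}\ge\sigma_0M\}$ and $\{r:b_{y_i,r,i}^{(0)}\ge\sigma_0\nu/2\}$ has more than $m/8$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, (i) fails with probability at most $2e^{-n/8}$. The squared norms in (ii) are scaled chi-squared variables with $d-1$ or $d$ degrees of freedom. So (ii) fails with probability at most $2(n+2m)e^{-cd}$, for an absolute constant $c>0$.

The variables $\la\bxi_i,\bxi_k\ra/(\sigma_p\|\bxi_k\|_2)$, $a_{j,r}^{(0)}/(\sigma_0M)$ and $b_{j,r,i}^{(0)}/(\sigma_0\|\bxi_i\|_2)$ are standard normal, and there are at most $d$ of them. Each exceeds $\lambda$ in absolute value with probability at most $2d^{-8}$. Together with (ii), this gives (iii).

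Given the data, the last two kinds of variable are independent across $r$, and each is at least $1$ with probability greater than $0.15$. By Hoeffding's inequality, the probability that (ii) holds and (iv) fails is at most $(n+2)e^{-m/800}$. For large $K$ these failure probabilities sum to at most $d^{-1}$.
\end{proof}

Condition~\ref{cond} and (iii) give the following bounds, which we use repeatedly:
\begin{equation}\label{eq:small}
\kappa n\le1,\qquad\lambda\sigma_0\max\{M,\nu\}\le\frac1{16},\qquad|a_{j,r}^{(0)}|,\ |b_{j,r,i}^{(0)}|\le\frac18.
\end{equation}

\section{Signal-noise Decomposition Analysis}
Here we prove the statements shared by the two regimes. We omit the superscript $(t)$ when only one iteration is involved. Let
\[
H_i=F_{y_i}(\Wb,\xb_i)=\frac1m\sum_{r=1}^m\big[\sigma(a_{y_i,r})+\sigma(b_{y_i,r,i})\big]\ge0.
\]

\begin{lemma}
At a regular iteration, for all $j,r,i$ and $0<p\le q$,
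\begin{gather}
|b_{j,r,i}-\rho_{j,r,i}|\le\frac14,\qquad H_i-\frac18\le y_if(\Wb,\xb_i)\le H_i,\label{eq:margin}\\
\frac{g_i}m\sum_{r=1}^m\big[(a_{y_i,r})_+^p+(b_{y_i,r,i})_+^p\big]\le4e^{-H_i/2}\le4.\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:cross} and \eqref{eq:small}. For $j=-y_i$ we have $\rho_{j,r,i}\le0$, so $b_{j,r,i}\le1/4$. For the same $j$ we have $\la\wb_{j,r},y_i\bmu\ra=-a_{j,r}\le-a_{j,r}^{(0)}\le1/8$. Thus $0\le F_{-y_i}(\Wb,\xb_i)\le2\cdot4^{-q}\le1/8$, which proves \eqref{eq:margin}. In particular $g_i\le2e^{-H_i}$. Since $z_+^p\le1+\sigma(z)$, the left side of \eqref{eq:step} is at most $2e^{-H_i}(2+H_i)\le4e^{-H_i/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
(a) Put $u_t=a_{j,r}^{(t)}$. For $\tau\le t<T$ we have $u_t\ge x>0$, so only examples with label $j$ contribute to \eqref{eq:gamma}. Hence
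\[
u_{t+1}-u_t=\frac{q\eta M^2}m\,G_j^{(t)}u_t^{q-1}\le4q\eta M^2u_t\le u_t,
\]
by \eqref{eq:step} with $p=q-2$ and the bound on $\eta$. Lemma~\ref{lem:scalar} gives the claim.

(b) Put $u_t=b_{y_i,r,i}^{(0)}+\rho_{y_i,r,i}^{(t)}$ and $b_t=b_{y_i,r,i}^{(t)}$. For $\tau\le t<T$ we have $u_t\ge x$, and $|b_t-u_t|\le x/2$ by \eqref{eq:cross} and the monotonicity of $N_{y_i,r}^{(t)}$. So $u_t/2\le b_t\le2u_t$. By \eqref{eq:rho}, Lemma~\ref{lem:init}(ii) and \eqref{eq:step} with $p=q-2$,
\[
\frac{q\eta\nu^2}{2^qnm}\,g_i^{(t)}u_t^{q-1}\le u_{t+1}-u_t\le\frac{8q\eta\nu^2}n\,b_t\le u_t.
\]
Again Lemma~\ref{lem:scalar} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Suppose that no such $r$ exists. By monotonicity, \eqref{eq:small} and \eqref{eq:margin}, we have $a_{y_i,r}^{(t)}\le1$ and $b_{y_i,r,i}^{(t)}\le1$ for all $r$ and all $t\le\tau$. At these $\tau+1\ge T/2$ iterations, $H_i\le2$ and so $g_i\ge1/(1+e^2)>1/9$. The sum then exceeds $T/18$, a contradiction.
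\end{proof}

For the test loss we need one more fact. Fix the training set and the initialization, and let $\bxi$ be a fresh noise patch. Since $\bxi$ is orthogonal to $\bmu$, Definition~\ref{def:dec} and Lemma~\ref{lem:init}(ii) show that $\la\wb_{j,r},\bxi\ra$ is a centered Gaussian variable with standard deviation at most
\begin{equation}\label{eq:fresh}
\sigma_p\Big(\|\wb_{j,r}^{(0)}\|_2+\sum_{i=1}^n\frac{|\rho_{j,r,i}|}{\|\bxi_i\|_2}\Big)\le2\sigma_0\nu+\kappa N_{j,r}.
\end{equation}

\section{Signal Learning}
This section works under the assumptions of Theorem~\ref{thm:signal}.

\subsection{The Noise Stays Small}
\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
We prove $\max_{j,r,i}|\rho_{j,r,i}^{(t)}|\le\sigma_0\nu$ by induction, and obtain the other claims on the way. The bound is trivial at $t=0$. Let $t'\ge1$ and suppose that it holds for all $t<t'$.

For these $t$ we have $\kappa N_{j,r}\le\kappa n\sigma_0\nu\le\sigma_0\nu\le1/8$, so $t$ is regular. By \eqref{eq:cross} and Lemma~\ref{lem:init}(iii), $|b_{j,r,i}|\le3\lambda\sigma_0\nu\le1/4$. Therefore $0\le H_i-A_{y_i}\le1/16$, and \eqref{eq:margin} gives the second bound in \eqref{eq:frozen}. Since $A_{y_i}\ge0$, it follows that
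\[
\tfrac13e^{-A_{y_i}}\le g_i\le2e^{-A_{y_i}}.
\]
Each label occurs at least $n/4$ times, so $e^{-A_j}\le12G_j$ and $g_i\le24G_{y_i}$. By Lemma~\ref{lem:init}(iv), Proposition~\ref{prop:budget}(a) applies with $\tau=0$ and $x=\sigma_0M$. It yields $\sum_{t<t'}g_i^{(t)}\le CB_\mu$. Summing \eqref{eq:rho} now gives
\[
|\rho_{j,r,i}^{(t')}|\le\frac{2q\eta\nu^2}{nm}(3\lambda\sigma_0\nu)^{q-1}\cdot CB_\mu\le C\lambda^{q-1}\frac{B_\mu}{B_\xi}\,\sigma_0\nu\le\sigma_0\nu,
\]
where the last step uses \eqref{eq:budgets} and the assumption on $\SNR$. This closes the induction.
\end{proof}

\subsection{Population Loss}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
Condition on the label $y$ of a fresh example, and put $X_r=\la\wb_{-y,r},\bxi\ra$ and $Z=\frac1m\sum_r\sigma(X_r)$. Since $-a_{-y,r}\le1/8$, we have $yf(\Wb,\xb)\ge A_y-1/4-Z$. The loss is decreasing and $1$-Lipschitz, so
\[
\ell\big(yf(\Wb,\xb)\big)\le\ell(A_y-1/2)+(Z-1/4)_+\le2e^{-A_y}+\frac1m\sum_{r=1}^m\sigma(X_r)\mathbf 1\{X_r\ge1/2\}.
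\]
The last step uses $\sigma(z)\le1/4$ for $z<1/2$. By \eqref{eq:fresh} and Lemma~\ref{lem:frozen}, each $X_r$ has standard deviation at most $s=3\sigma_0\nu\le3/(Kn)$. The Cauchy--Schwarz inequality and the Gaussian tail bound give
\[
\EE\big[\sigma(X_r)\mathbf 1\{X_r\ge1/2\}\big]\le Cs^q\exp\big(-1/(16s^2)\big)\le\exp(-n^2).
\]
Averaging over $y$ finishes the proof.
\end{proof}

\section{Noise Memorization}\label{app:noise}
This section works under the assumptions of Theorem~\ref{thm:noise}. By \eqref{eq:extra},
\begin{equation}\label{eq:kappa}
\kappa nm\alpha\le8/\sqrt K\le1/8,\qquad8\kappa n\alpha\le\sigma_0\nu/4.
\end{equation}

\subsection{Regularity}
The noise coefficients now become large. It is enough to bound their average over the filters.

\begin{lemma}\label{lem:avg}
For all $t\le T$ and all $j,i$, we have $\frac1m\sum_r|\rho_{j,r,i}^{(t)}|\le\alpha$. Consequently $N_{j,r}^{(t)}\le nm\alpha$, and every $t\le T$ is regular.
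\end{lemma}
\begin{proof}
At each $t$, the second sentence follows from the first and \eqref{eq:kappa}. The first is trivial at $t=0$. Let $1\le t'\le T$ and suppose that it holds for all $t<t'$, so that these iterations are regular.

Let $j=-y_i$. The coefficient $\rho_{j,r,i}\le0$ moves only when $b_{j,r,i}>0$. In that case \eqref{eq:margin} gives $\rho_{j,r,i}>-1/4$ and $b_{j,r,i}\le1/4$, so the step in \eqref{eq:rho} has size at most $2q\eta\nu^2\le1/2$. Hence $|\rho_{j,r,i}^{(t')}|\le1\le\alpha$.

Let $j=y_i$, and put $R_t=\frac1m\sum_r\rho_{j,r,i}^{(t)}\ge0$. For $t<t'$, \eqref{eq:margin} and $z\le1+\sigma(z)$ give $R_t\le H_i^{(t)}+2$. By \eqref{eq:rho} and \eqref{eq:step} with $p=q-1$,
\[
0\le R_{t+1}-R_t\le\frac{8q\eta\nu^2}{nm}\,e^{1-R_t/2}\le\eta\nu^2e^{-R_t/2}\le1.
\]
Since $e^{z/2}\le1+z$ on $[0,1]$, we get $e^{R_{t+1}/2}\le e^{R_t/2}+\eta\nu^2$. Therefore $R_{t'}\le2\log(1+\eta\nu^2t')\le\alpha$.
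\end{proof}

\begin{remark}
Proposition 5.3 of \citet{cao2022} asserts a logarithmic bound for each single filter. In the arXiv version, its proof bounds $g_i$ by $\exp(1-\sigma(b_{y_i,r,i}))$, whereas the normalization of the network gives $\exp(1-\sigma(b_{y_i,r,i})/m)$. Averaging over the filters avoids this issue, and we do not use that proposition.
\end{remark}

\subsection{Training and Population Loss}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\textit{The budget.} Fix $i$. Lemma~\ref{lem:avg} gives $\frac1m\sum_rN_{y_i,r}^{(T)}\le n\alpha$, so at most $m/8$ filters have $N_{y_i,r}^{(T)}>8n\alpha$. By Lemma~\ref{lem:init}(iv) and \eqref{eq:kappa}, some $r$ therefore satisfies both $b_{y_i,r,i}^{(0)}\ge\sigma_0\nu/2$ and $\kappa N_{y_i,r}^{(T)}\le\sigma_0\nu/4$. Proposition~\ref{prop:budget}(b) with $\tau=0$ and $x=\sigma_0\nu/2$ gives
\begin{equation}\label{eq:noisebudget}
\sum_{t<T}g_i^{(t)}\le CB_\xi\le T/18\qquad\text{for every }i.
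\end{equation}

\textit{The signal stays small.} We show by induction that $\gamma_{j,r}^{(t)}\le\sigma_0M$ for all $t\le T$. If this holds for all $t<t'$, where $t'\le T$, then $|a_{j,r}^{(t)}|\le2\lambda\sigma_0M$ for these $t$. Summing \eqref{eq:gamma} and using \eqref{eq:noisebudget}, we obtain
\[
\gamma_{j,r}^{(t')}\le\frac{q\eta M^2}m(2\lambda\sigma_0M)^{q-1}\cdot CB_\xi\le C\lambda^{q-1}\frac{B_\xi}{B_\mu}\,\sigma_0M\le\sigma_0M,
\]
by \eqref{eq:budgets} and the assumption on $\SNR$. So item 2 holds at every $t\le T$.

\textit{The training loss.} Let $\tau=\lfloor T/2\rfloor$. Since $\sigma_0M<1/2$, Lemma~\ref{lem:half} and \eqref{eq:noisebudget} give, for each $i$, a filter with $\rho_{y_i,r,i}^{(\tau)}\ge1/2$. So item 1 holds at every $t\ge\tau$. By \eqref{eq:small} and regularity, Proposition~\ref{prop:budget}(b) applies to this filter with $x=1/4$. All margins are at least $-1/8$ by \eqref{eq:margin}, and $\ell(z)\le e^{-z}\le3/(1+e^z)$ for $z\ge-1/8$. Hence
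\[
\sum_{t=\tau}^{T-1}L_S(\Wb^{(t)})\le\frac3n\sum_{i=1}^n\sum_{t=\tau}^{T-1}g_i^{(t)}\le\frac{Cnm}{\eta\nu^2}\le\frac{\epsilon T}2.
\]
The sum on the left has at least $T/2$ terms, so item 3 holds at some $t\in[\tau,T)$.

\textit{The test loss.} At every $t\le T$ we have $|a_{j,r}|\le2\lambda\sigma_0M\le1/8$. By \eqref{eq:fresh}, \eqref{eq:kappa} and Lemma~\ref{lem:avg}, each $\la\wb_{j,r},\bxi\ra$ has standard deviation at most $10/\sqrt K$. Since $\ell$ is $1$-Lipschitz and $\ell(0)=\log2$,
\[
|L_\cD(\Wb)-\log2|\le\EE\big[F_{+1}(\Wb,\xb)+F_{-1}(\Wb,\xb)\big]\le2\cdot8^{-q}+CK^{-q/2}\le0.1.
\]
So item 4 holds at every $t\le T$, and all four items hold at the iteration found for item 3.
\end{proof}

\end{document}
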